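# Collapsibility of Ancestral Graph Models via Removable Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which variables can be discarded before fitting a maximal ancestral graph (MAG) model without changing the maximum likelihood estimate for the remaining ones. This property, estimate collapsibility, has been characterized for undirected graphs and for directed acyclic graphs (DAGs). We give a necessary and sufficient condition that allows hidden confounders, is the same for Gaussian and discrete data, and can be read from the partial ancestral graph. When it fails, discarding the variables generically loses asymptotic efficiency. Every target set has a unique smallest collapsible superset, which we compute in linear time. We also show that the Gaussian estimate is unique for all data exactly when the MAG is Markov equivalent to a DAG. The main tool is the removable order, which was introduced for structure learning.

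## 1 Introduction

A graphical model often contains many variables, while the question asked of it concerns a small set $A$. One can fit the whole model and then marginalize, or drop the other columns of the data and fit the subgraph on $A$. The model is *estimate collapsible* onto $A$ if the two procedures always agree. Such sets are understood for undirected graphs (Asmussen and Edwards 1983; Frydenberg 1990) and for DAGs (Kim and Kim 2006; Xie and Geng 2009).

When some common causes are unobserved, the observed conditional independencies are described by a MAG, and two features of the DAG theory disappear. A set that contains all of its ancestors need not be collapsible. Moreover, a group of variables may be dispensable although no single member of it is. To the best of our knowledge, no characterization was known for MAGs.

We obtain one from the *removable orders* (r-orders) of Mokhtarian, Khorasani, Etesami and Kiyavash (2023). An r-order deletes variables so that each remaining subgraph represents the independencies of the remaining variables. It may delete a cause before its effects, and it depends only on the Markov equivalence class (MEC). We show that a collapsible set is the final segment of an r-order. Reorienting edges along that order gives an equivalent MAG in which the likelihood factorizes.

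The paper makes three contributions.

1. We characterize estimate collapsibility for MAGs, and prove that it is equivalent to losing no asymptotic efficiency (Theorem 1).
2. We compute the unique smallest collapsible superset of any target in linear time from the partial ancestral graph (Theorem 2).
3. We prove a dichotomy for Gaussian models. Either all variables can be collapsed one at a time, or some sample has several maximum likelihood estimates (Theorem 3).

### Related Work

For decomposable models, Madigan and Mosurski (1990) found smallest collapsible sets using the hypergraph reduction of Tarjan and Yannakakis (1984). Their procedure is the second stage of our algorithm. For DAGs, Kim and Kim (2006) and Xie and Geng (2009) work with sequences of removable vertices. The closest recent results are those of Heng, Sun and Guo (2026), on smallest model-collapsible sets of DAGs, and Deng, Sun, Li and Liu (2026), on estimate collapsibility of causal effects over a class of DAGs. None of these settings has bidirected edges.

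For bidirected graphs, Drton and Richardson (2008) simplified estimation by passing to an equivalent graph with fewer arrowheads. Theorem 1 shows that reorientation accounts for every instance of collapsibility, in every MAG. The resulting factorization is a *cut* in the sense of Barndorff-Nielsen (1978).

Drton and Richardson (2004) showed that the likelihood of two seemingly unrelated regressions can be multimodal. Theorem 3 identifies all MAGs whose estimate can be non-unique. The reduction to four vertices in its proof is due to Evans (2023), who used it for inequality constraints. We prove the version we need.

## 2 Preliminaries and Problem Statement

Let $G$ have vertex set $V$, with $n$ vertices and $m$ edges. Each edge is directed or bidirected, and each pair has at most one edge. We write $x\ast\!\to y$ for an edge with an arrowhead at $y$, and $G[W]$ for an induced subgraph. The set $\mathrm{An}(W)$ consists of $W$ and its ancestors, and $W$ is *ancestral* if $\mathrm{An}(W)=W$. The graph is *ancestral* if $x\ast\!\to y$ implies $y\notin\mathrm{An}(x)$.

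An interior vertex of a path is a *collider* if both path edges have an arrowhead at it. A *collider path* has only colliders in its interior, so a single edge is one. A path is *open* given $C$ if its colliders lie in $\mathrm{An}(C)$ and its other interior vertices lie outside $C$. A set $C\subseteq V\setminus\{x,y\}$ *separates* $x$ and $y$ if no path between them is open. A MAG is an ancestral graph in which every nonadjacent pair has a separator.

The MEC $[G]$ consists of the MAGs with the same separations as $G$. Its *partial ancestral graph* (PAG) keeps the edge marks shared by all members and replaces the others by circles. The *circle graph* $\Gamma$ has vertex set $V$ and contains the edges with two circles.

### Problem Statement

We treat two families together. The set $\mathcal P(V)$ denotes either the centred nonsingular Gaussian laws, or the strictly positive laws on fixed finite state spaces with at least two values each. The model $M(G)$ consists of those $P\in\mathcal P(V)$ under which $x\perp y\mid C$ whenever $C$ separates $x$ and $y$.

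A nonsingular sample covariance, or a positive table of frequencies, is an element $S\in\mathcal P(V)$. Its set of maximum likelihood estimates is
$$\mathrm{ML}_G(S)=\operatorname*{argmin}_{P\in M(G)}\mathrm{KL}(S\,\|\,P).$$
This set is nonempty, because $M(G)$ is closed in $\mathcal P(V)$ and the objective has compact sublevel sets. Throughout, $B=V\setminus A$. We write $P_A$ for a margin and $P_{B|A}$ for a conditional law.

**Definition 1 (collapsibility).** A set $A$ is *model collapsible* if $\{P_A:P\in M(G)\}=M(G[A])$. It is *estimate collapsible* if, for every $S\in\mathcal P(V)$,
$$\{P_A:P\in \mathrm{ML}_G(S)\}=\mathrm{ML}_{G[A]}(S_A).$$

Our goal is to characterize the estimate collapsible sets, and to find the smallest one containing a given target.

## 3 Collapsible Sets vs Removable Orders

We first recall r-orders and compare them with model collapsibility. Appendix A states the known results we use, and Appendix B contains all proofs.

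**Definition 2 (r-order; Mokhtarian et al. 2023).** A vertex $x$ is *removable* if $G$ and $G[V\setminus\{x\}]$ have the same separations over $V\setminus\{x\}$. An order $(x_1,\dots,x_n)$ is an *r-order* if each $x_t$ is removable in $G[\{x_t,\dots,x_n\}]$. We call the sets $\{x_t,\dots,x_n\}$, and the empty set, its *tails*.

The following extends known facts about DAGs.

**Proposition 1.** The following are equivalent.

- (a) $A$ is model collapsible.
- (b) $G$ and $G[A]$ have the same separations over $A$.
- (c) Every nonadjacent pair in $A$ is separated in $G$ by a subset of $A$.

Estimation also needs a condition on the remaining pairs.

**Definition 3 (aligned set).** A set $A$ is *aligned* if every nonadjacent pair $x,y$ has a separator $C$ such that $C\subseteq A$ when $x,y\in A$, and $C\supseteq A\setminus\{x,y\}$ otherwise.

**Proposition 2.** If $A$ is aligned, some r-order has both $\mathrm{An}(A)$ and $A$ as tails.

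Theorem 1 identifies the aligned sets with the estimate collapsible ones. Hence
$$\text{estimate collapsible}\ \Rightarrow\ \text{tail of an r-order}\ \Rightarrow\ \text{model collapsible}.$$
Both implications are strict.

**Example 1.** In the DAG with edges $w\to x\to z$ and $w\to y\to z$, the set $\{z\}$ is model collapsible. It is not a tail, since $z$ is the only removable vertex.

**Example 2.** Take $x_1\to x_2$, $x_1\to y_1$, $x_2\to y_2$ and $y_1\leftrightarrow y_2$. By Theorem 1, the estimate collapsible sets are $V$ and the subsets of $\{x_1,x_2\}$. The set $\{x_1,x_2,y_1\}$ is ancestral and is a tail, but it is not among them. Thus $y_1$ and $y_2$ can be discarded together, although no single variable can.

## 4 Characterizing Estimate Collapsibility

For $P\in M(G)$, let $L_P(W)$ be the space of centred functions of the variables in $W$. In the Gaussian case we take only centred quadratic forms. Scores identify the tangent space of $\mathcal P(V)$ at $P$ with $L_P(V)$. Let $\Pi_P$ be the orthogonal projection of $L_P(V)$ onto the tangent space of $M(G)$, using covariance as the inner product.

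The efficient influence function for the mean of $f\in L_P(A)$ is $\Pi_Pf$. An efficient estimator is asymptotically linear with this influence function (van der Vaart 1998). So the columns in $A$ can support efficient estimation of $P_A$ only if $\Pi_PL_P(A)\subseteq L_P(A)$.

**Theorem 1 (characterization).** For every MAG $G$, every $A\subseteq V$, and either family, the following are equivalent.

1. $A$ is estimate collapsible.
2. $\Pi_PL_P(A)\subseteq L_P(A)$ for all $P$ in some nonempty open subset of $M(G)$.
3. $Q_AP_{B|A}\in M(G)$ for all $P,Q\in M(G)$.
4. $A$ is aligned.
5. In some member of $[G]$, every edge between $A$ and $B$ is directed from $A$ to $B$.
6. The PAG satisfies two rules:
   - **(R1)** If $x\ast\!\to y$ and $y\in A$, then $x\in A$.
   - **(R2)** Every chordless path of $\Gamma$ with both ends in $A$ lies in $A$.

The inclusion in item 2 is a closed condition on $P$. Hence, if $A$ violates (R1) or (R2), discarding $B$ loses efficiency on an open dense subset of the model, whichever estimator is used.

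## 5 Finding the Smallest Collapsible Set

The two rules can be enforced one after the other.

**Algorithm 1.** *Input:* the PAG and a target $T\subseteq V$.

1. Set $T'\leftarrow T$. While an unmarked component $K$ of $\Gamma$ meets $T'$, mark it and add to $T'$ every $x$ such that $x\ast\!\to y$ for some $y\in K$.
2. Restrict $\Gamma$ to the marked components. Repeatedly delete a vertex outside $T'$ that is *simplicial*, meaning that its remaining neighbours form a clique.
3. Return the set $h(T)$ of remaining vertices.

**Theorem 2.** The set $h(T)$ contains $T$, is estimate collapsible, and lies in every estimate collapsible superset of $T$. It can be computed from the PAG in $O(n+m)$ time.

**Corollary 1.** Let $\theta$ be a function on $M(G)$ that, for every $H\in[G]$, depends only on the margin of $\mathrm{An}_H(T)$. Then $\theta$ is a function of $P_{h(T)}$. Fitting $G[h(T)]$ gives the same maximum likelihood estimates of $\theta$ as fitting $G$.

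For example, each $H\in[G]$ represents a Gaussian $P$ by a unique linear structural equation model, and the equations of an ancestral set are determined by its margin. Corollary 1 therefore covers every total effect on $T$ on which the members of the MEC agree.

## 6 Collapsing One Variable at a Time

A Gaussian DAG can be fitted by one regression per variable. The next result shows that when no such recursion exists, even uniqueness of the estimate fails.

**Theorem 3 (dichotomy).** In the Gaussian family, the following are equivalent.

- (a) All tails of some order of $V$ are estimate collapsible.
- (b) The PAG has no bidirected edge.
- (c) $[G]$ contains a DAG.
- (d) $\mathrm{ML}_G(S)$ is a single point for every positive definite $S$.

## 7 Conclusion, Limitations, Future Work

Removable orders turn a statistical property of a margin into an orientation of the graph. This gives a complete criterion for estimate collapsibility with hidden confounders, and a linear-time algorithm for the smallest collapsible set.

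We assume that the MEC is known and that there is no selection bias. The model $M(G)$ imposes conditional independencies only, while a specific latent DAG may impose more. The set $h(T)$ is smallest among collapsible sets, but a particular functional may be efficiently estimable from fewer columns. Characterizing those columns, and extending Theorem 3(d) to discrete data, are left open.

# Appendix

## A Known Results

**Separation** (Richardson and Spirtes 2002). In an ancestral graph:

- **(G1)** If $C$ separates $x,y$, no collider path joins them inside $\mathrm{An}(C\cup\{x,y\})$. In particular, nonadjacent vertices of a MAG have no collider path inside $\mathrm{An}(\{x,y\})$.
- **(G2)** If $W$ is ancestral, $G$ and $G[W]$ have the same separations over $W$. For $x,y\in W$, the set $W\setminus\{x,y\}$ separates them exactly when $G[W]$ has no collider path between them.
- **(G3)** For any $A$, some MAG on $A$, the latent projection, has exactly the separations of $G$ over $A$.

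**Equivalence** (Spirtes and Richardson 1996). A path $(x,q_1,\dots,q_k,z,y)$ with $k\ge0$ *discriminates* $z$ if $x,y$ are nonadjacent and every $q_i$ is a collider and a parent of $y$. The case $k=0$ is an unshielded triple.

- **(G4)** Two MAGs with the same skeleton are equivalent exactly when they agree on whether $z$ is a collider, on every path that discriminates $z$ in both.

**PAGs** (Zhang 2008).

- **(P1)** If $x\ast\!\to y$ and $yz$ is an edge of $\Gamma$, then $x\ast\!\to z$. Consequently, an arrowhead from $x$ into a component of $\Gamma$ is present at every vertex of that component, and all edges inside a component belong to $\Gamma$.
- **(P2)** $\Gamma$ is chordal. Orient it acyclically without unshielded colliders, and turn all other circles into tails. The result belongs to $[G]$.

**Chordal graphs** (Dirac 1961).

- **(D)** A chordal graph is complete or has two nonadjacent simplicial vertices. It therefore has a simplicial vertex outside any clique that is not the whole vertex set.

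**Models.**

- **(M1)** $M(G)$ is a smooth embedded manifold, parametrized diffeomorphically by a polynomial map on an open subset of Euclidean space (Richardson and Spirtes 2002; Evans and Richardson 2014).
- **(M2)** Some $P\in M(G)$ is *faithful*: its independencies are exactly the separations. To obtain one, replace each bidirected edge by a hidden common parent and marginalize a faithful law of the resulting DAG (Meek 1995; Richardson and Spirtes 2002).
- **(M3)** Order $V$ so that ancestors come first. Then $P\in M(G)$ exactly when the following holds for every ancestral set $W$, with last vertex $x$: the law of $x$ given $W\setminus\{x\}$ depends only on the vertices joined to $x$ by a collider path in $G[W]$ (Richardson 2003).
- **(M4)** For $S$ near $P\in M(G)$, the maximum likelihood estimate is unique and smooth in $S$, with differential $\Pi_P$ at $P$. This holds in any curved exponential family (Kass and Vos 1997).

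## B Technical Proofs

We repeatedly use the following observation:
$$\text{if } C \text{ separates } x,y\in W \text{ in } G,\text{ then } C\cap W \text{ separates them in } G[W].\tag{1}$$
Indeed, a path of $G[W]$ that is open given $C\cap W$ is open in $G$ given $C$. It follows that $G[W]$ is a MAG. It also follows that any law in $M(G[W])$ extends to one in $M(G)$ by making the other variables independent of everything.

The next lemma is the usual reason why one separator per pair suffices in structure learning.

**Lemma 1.** Suppose two ancestral graphs have the same skeleton, and every nonadjacent pair has a common separator in both. Then they are equivalent MAGs.

*Proof.* Both are maximal by assumption. Let $(x,q_1,\dots,q_k,z,y)$ discriminate $z$ in both, and let $C$ be a common separator of $x,y$. By induction each $q_i$ lies in $C$, since otherwise $(x,q_1,\dots,q_i,y)$ is open. The whole path must then be blocked at $z$. So in either graph, $z$ is a collider exactly when $z\notin C$. Apply (G4). ∎

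### Proof of Proposition 1

By (1), every law in $M(G[A])$ is a margin of a law in $M(G)$. Condition (b) gives the reverse inclusion, and hence (a). Conversely, (a) applied to a faithful law shows that the separations of $G[A]$ hold in $G$. With (1), this gives (b).

Since $G[A]$ is a MAG, (b) implies (c). Under (c), the latent projection onto $A$ has the skeleton of $G[A]$, and by (1) the two graphs share a separator for each nonadjacent pair. Lemma 1 gives (b). ∎

### Proof of Proposition 2

Put $U=\mathrm{An}(A)$. By (G2), we can first remove $V\setminus U$, deleting children before parents. In the same way we can finish the order once only $A$ remains. It suffices to find a removable vertex of $G[W]$ outside $A$ whenever $A\subsetneq W\subseteq U$.

Alignment and (G1) give
$$\text{no collider path in } G[U] \text{ joins a nonadjacent pair that is not contained in } A.\tag{2}$$
Let $H$ be the skeleton of $G[W]$, with edges added to make $A$ a clique.

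*The graph $H$ is chordal.* Suppose it has a chordless cycle of length at least four. The cycle has at most two vertices in $A$, and thus at most one added edge. Vertices at distance two on it are nonadjacent in $G$ and are not both in $A$. By (2), no two consecutive original edges form a collider.

If there is no added edge, then every edge has an arrowhead and every vertex receives at most one. The cycle is then directed, which is impossible. If there is an added edge, the rest of the cycle is a path without colliders between nonadjacent vertices of $A$, with its interior outside $A$. No subset of $A$ blocks this path, contradicting alignment.

*A simplicial vertex is removable.* By (D), $H$ has a simplicial vertex $x\notin A$. We check Proposition 1(c) for $W\setminus\{x\}$ in $G[W]$. Pairs inside $A$ are covered by alignment and (1).

Let $y,z\in W\setminus\{x\}$ be any other nonadjacent pair, and suppose a path between them in $G[W]$ is open given $W\setminus\{x,y,z\}$. Its only possible non-collider is $x$. By (2) the path passes through $x$, so it splits there into two collider paths. By (2) again, $y$ and $z$ are neighbours of $x$. They are then adjacent in $H$, a contradiction. ∎

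**Lemma 2** (Farber and Jamison 1986). Let $A$ be a proper subset of the vertices of a chordal graph that contains every chordless path between its members. Then there is a simplicial vertex outside $A$.

*Proof.* Let $K$ be a component of the graph with $A$ deleted, and let $N$ be its set of neighbours in $A$. Two nonadjacent vertices of $N$ would be joined by a chordless path through $K$, so $N$ is a clique. Apply (D) to the subgraph on $K\cup N$. ∎

### Proof of Theorem 1

The map $P\mapsto(P_A,P_{B|A})$ identifies $\mathcal P(V)$ with a product manifold $\mathcal P(A)\times\mathcal K$. Here $\mathcal K$ consists of positive conditional tables, or of regression matrices paired with nonsingular residual covariances. A conditional score has mean zero given the variables in $A$. The tangent spaces of the two factors are therefore $L_P(A)$ and $L_P(A)^\perp$.

**1 ⇒ 2.** Fix $P\in M(G)$ and $g\in L_P(A)^\perp$. Choose a curve $S_\varepsilon$ through $P$ with score $g$ and constant margin $P_A$. By item 1, the $A$-margin of its estimate is constant. By (M4), $\Pi_Pg\in L_P(A)^\perp$. Since $\Pi_P$ is self-adjoint, it also preserves $L_P(A)$.

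**2 ⇒ 3.** On the given open set, $\Pi_P$ preserves both $L_P(A)$ and its orthogonal complement. The tangent space of $M(G)$ is thus the direct sum of its intersections with these two spaces. Hence the ranks $r_1,r_2$ of the projections from $M(G)$ to $\mathcal P(A)$ and $\mathcal K$ sum to $\dim M(G)$. Ranks are lower semicontinuous, so both are locally constant.

By the constant rank theorem, a smaller open set $O$ lies in a product $N_1\times N_2$ of submanifolds of dimensions $r_1$ and $r_2$. The dimensions agree, so $O$ is open in this product and contains a product neighbourhood. Item 3 holds for $P,Q$ in that neighbourhood.

Membership in $M(G)$ is given by polynomial equations in covariances or cell probabilities. The law $Q_AP_{B|A}$ is a rational function of the parameters of $P$ and $Q$ in (M1), with nonvanishing denominators. It satisfies those equations on an open set of parameters, and therefore for all parameters.

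**3 ⇒ 4.** Let $P$ be faithful, and let all variables be independent under $Q$. Both laws belong to $M(G)$. Let $C$ separate $x,y$.

Suppose $x,y\in A$. Item 3 gives $P_AQ_B\in M(G)$. Under this law, $x\perp y\mid C$ says that $x\perp y\mid C\cap A$ under $P$. By faithfulness, $C\cap A$ is a separator.

Suppose instead that $x\notin A$. Put $F=A\setminus(C\cup\{y\})$ and $P^*=Q_AP_{B|A}$. Replace $Q_F$ by product laws converging to a point mass at $f$, with $f=0$ in the Gaussian case. By item 3, all the resulting laws satisfy $x\perp y\mid C$. Their margins on $V\setminus F$ converge to $P^*(\cdot\mid F=f)\in\mathcal P(V\setminus F)$, which therefore satisfies it too.

In the discrete case $f$ is arbitrary, and in the Gaussian case the conditional covariance does not depend on $f$. Thus $x\perp y\mid C\cup F$ under $P^*$. Since $C\cup F\cup\{y\}\supseteq A$, the law of $x$ given this set is determined by $P_{B|A}$. So the same independence holds under $P$, and $C\cup F$ is the required separator.

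**4 ⇒ 5.** Take the r-order of Proposition 2, and put $U=\mathrm{An}(A)$ and $R=V\setminus U$. Define $G'$ by keeping the edges inside $A$ and inside $R$, and directing every other edge towards the endpoint that is removed first.

Consider the blocks $A$, $R$ and the singletons of $U\setminus A$. Edges between blocks follow a linear order, and each block induces an ancestral graph. Hence $G'$ is ancestral. By Lemma 1, it remains to find a common separator for each nonadjacent pair $x,y$. Let $x$ be the one removed first.

*Case $x\in A$.* Then $y\in A$, and some $C\subseteq A$ separates the pair in $G$. By (1) it does so in $G[A]=G'[A]$. As $A$ is ancestral in $G'$, it does so in $G'$.

*Case $x\in U\setminus A$.* Let $W$ be the tail that starts at $x$. By (2) and (G2), $W\setminus\{x,y\}$ separates the pair in $G[W]$. Since $W$ is a tail of an r-order, it also does so in $G$. In $G'$, the set $W$ is ancestral and every neighbour of $x$ in $W$ is a parent of $x$. So $G'[W]$ has no collider path from $x$ to $y$, and (G2) applies.

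*Case $x\in R$.* The set $W=\mathrm{An}_G(A\cup\{x,y\})$ is ancestral in both graphs. By alignment and (G1), $G[W]$ has no collider path from $x$ to $y$. In $G'$, no edge between $U$ and $R$ has an arrowhead in $U$, so a collider path from $x$ has its interior in $R$. The marks at vertices of $R$ are the same in both graphs, because $U$ is ancestral in $G$. Hence $G'[W]$ has no such path either. By (G2), $W\setminus\{x,y\}$ is a common separator.

**5 ⇒ 1.** Let $H$ be the member in item 5. Apply (M3) to $H$, with $A$ ordered first. The conditions with $W\subseteq A$ involve only $P_A$.

For any other ancestral $W$, the last vertex $x$ lies in $B$, and $W\cup A$ is ancestral with the same last vertex. A collider path from $x$ in $H[W\cup A]$ has its interior in $B$. If it ends in $A$, it ends at a parent of a vertex of $W$. It therefore lies in $W$. So the condition for $W$ follows from the condition for $W\cup A$, which involves only $P_{B|A}$.

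Thus $M(G)$ is a product $M_1\times\mathcal K_1$. This gives item 3, hence item 4, and so $M_1=M(G[A])$ by Proposition 1. Finally,
$$\mathrm{KL}(S\|P)=\mathrm{KL}(S_A\|P_A)+\mathbb E_{S_A}\mathrm{KL}(S_{B|A}\|P_{B|A}).$$
A minimizer exists and the two terms are minimized separately, which gives item 1.

**5 ⇒ 6.** Let $H$ be the member in item 5. Every arrowhead of the PAG is present in $H$, so (R1) holds.

If (R2) fails, some chordless path of $\Gamma$ has its ends in $A$ and a nonempty interior in $B$. In $H$, each of its edges has an arrowhead at an interior vertex. There are more edges than interior vertices, so the path has a collider. By (P1) this collider is unshielded, and by (G4) it occurs in every member of $[G]$. This contradicts the circle marks.

**6 ⇒ 5.** By Lemma 2, we can delete simplicial vertices of $\Gamma$ until $A$ remains, and by (D) we can then delete the rest. Direct each edge of $\Gamma$ towards the endpoint deleted first. This orientation is acyclic and has no unshielded collider, so (P2) gives a member of $[G]$. In it, the edges of $\Gamma$ between $A$ and $B$ are directed into $B$ by construction, and the other edges between them are so by (R1). ∎

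### Proofs of Theorem 2 and Corollary 1

The set $h(T)$ contains $T'$ and lies in the marked components, so it satisfies (R1). Consider a chordless path of $\Gamma$ with both ends in $h(T)$. Its first deleted vertex would have had two nonadjacent neighbours, so none of its vertices is deleted. Thus (R2) holds.

Let $A\supseteq T$ satisfy both rules. By (R1) and (P1), $A\supseteq T'$. The set $A\cap h(T)$ satisfies (R2). If it were smaller than $h(T)$, Lemma 2 would give a simplicial vertex of $\Gamma[h(T)]$ outside $T'$, and step 2 would not have stopped.

Step 1 is a graph search. Step 2 is the selective reduction of the hypergraph of maximal cliques of a chordal graph, with $T'$ protected. This hypergraph has size $O(n+m)$ and can be built and reduced in linear time (Tarjan and Yannakakis 1984).

For the corollary, item 5 of Theorem 1 gives $H\in[G]$ with $\mathrm{An}_H(T)\subseteq h(T)$. So $\theta$ is a function of $P_{h(T)}$, and item 1 applies. ∎

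### Proof of Theorem 3

An *obstruction* is a collider path $(a,b,c,d)$ with $a,c$ nonadjacent, of one of two types:

- **(I)** $b,d$ are nonadjacent.
- **(II)** $b\to d$, and $a,d$ are nonadjacent.

**Lemma 3.** In a MAG without obstructions, every collider path $(x_0,\dots,x_k)$ with nonadjacent ends has a vertex $z$ with $x_0\ast\!\to z$ and $x_k\ast\!\to z$.

*Proof.* Take a shortest counterexample, so $k\ge3$. No chord can shorten it to a collider path. Hence a chord between interior vertices is directed, and a chord from an interior vertex to an end is directed into that end.

Let $3\le j\le k-1$. If $x_j$ is adjacent to $x_0$, then $x_j\to x_0$. Otherwise the lemma applies to $(x_0,\dots,x_j)$, where $z$ can only be $x_1$, so $x_j\to x_1$. Symmetrically, $x_j$ is a parent of $x_k$ or $x_{k-1}$ for $1\le j\le k-3$.

If $k=3$, (G1) forbids having both $x_2\to x_0$ and $x_1\to x_3$. The path or its reverse is then an obstruction.

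Let $k\ge4$. If $x_{k-1}\to x_1$, then $x_1\to x_k$, contradicting $x_k\ast\!\to x_{k-1}$. The reverse edge is excluded symmetrically. So $x_1,x_{k-1}$ are nonadjacent, $x_{k-1}\to x_0$, and $x_1\to x_k$. Every $x_j$ with $j\ge3$ or $j\le k-3$ is now an ancestor of an end. By (G1), we must have $k=4$ with $x_2$ not such an ancestor. Then $x_0,x_2$ are nonadjacent, and $(x_0,x_1,x_2,x_3)$ has type (I). ∎

**Lemma 4.** A MAG with a bidirected edge and no obstruction is equivalent to a MAG with fewer bidirected edges.

*Proof.* Call $(u,r)$ *loose* if $u\leftrightarrow r$ and every $w\ne r$ with $w\ast\!\to u$ is adjacent to $r$. Since type (I) is absent, every bidirected edge is loose in at least one direction.

*We first find a loose pair $(u,r)$ for which there is no $s$ with $r\to s\leftrightarrow u$.* If all bidirected edges are loose in both directions, fix an endpoint $u$ of one. Take $r\leftrightarrow u$ last in an order that puts ancestors first.

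Otherwise there are nonadjacent $a,u$ with $a\ast\!\to r\leftrightarrow u$. Take the last such $r$. The pair $(r,u)$ is not loose, so $(u,r)$ is. Suppose $r\to s\leftrightarrow u$. Then $a,s$ are adjacent, since otherwise $(a,r,u,s)$ has type (II). Ancestrality gives $a\ast\!\to s$, contradicting the choice of $r$.

Now let $p$ be the first vertex of $\mathrm{An}(u)$ for which $(p,r)$ is loose. We claim that for $w\ne r$,
$$w\to p\ \Rightarrow\ w\to r,\qquad w\leftrightarrow p\ \Rightarrow\ w\ast\!\to r.\tag{3}$$
In both cases $w$ is adjacent to $r$, by looseness.

Let $w\to p$. Ancestrality excludes $r\to w$. If $w\leftrightarrow r$, then $(w,r)$ is not loose, so some $a\ne r$ with $a\ast\!\to w$ is nonadjacent to $r$. If $a$ is adjacent to $p$, ancestrality gives $a\ast\!\to p$, contradicting looseness of $(p,r)$. If not, $(a,w,r,p)$ has type (II). Hence $w\to r$.

Let $w\leftrightarrow p$, and suppose $r\to w$. Then $p\ne u$, and $(w,p,r,u)$ is a collider path inside $\mathrm{An}(\{w,u\})$. By (G1), $w$ and $u$ are adjacent. The edge $w\to u$ would make $r$ an ancestor of $u$, and $u\to w$ would make $p$ an ancestor of $w$. Thus $r\to w\leftrightarrow u$, which was excluded. This proves (3).

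Obtain $G'$ by replacing $p\leftrightarrow r$ with $p\to r$. By (3), the only new ancestor relations go from $p$ to $r$ and its descendants, and none of these vertices has an edge into $p$ in $G'$. So $G'$ is ancestral.

For nonadjacent $x,y$, put $W=\mathrm{An}_{G'}(\{x,y\})$, which is ancestral in both graphs. Suppose $G[W]$ has a collider path between them. Lemma 3 gives $z\in W$ with arrowheads from both $x$ and $y$. Then $z\notin\mathrm{An}_G(\{x,y\})$, so $z=p$ and $r\in\mathrm{An}_G(\{x,y\})$. Looseness excludes $r\in\{x,y\}$. By (3), both $x$ and $y$ then have edges into $r$, contradicting ancestrality.

So neither $G[W]$ nor $G'[W]$, which has no new arrowheads, has such a path. Apply (G2) and Lemma 1. ∎

We can now prove the theorem. Under (a), every edge has exactly one end in some estimate collapsible tail, so (R1) gives (b). By (P2), (b) implies (c). Under (c), deleting children before parents in the DAG gives (a) by Theorem 1, and least squares regression on the parents gives (d).

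It remains to show that (d) fails when (c) does. Replace $G$ by a member of $[G]$ with the fewest bidirected edges. By Lemma 4, it has an obstruction on $W=\{a,b,c,d\}$. Identify laws with covariance matrices, so that the estimates minimize
$$F_S(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S).$$
In the two constructions below, the variables outside $W$ are independent standard Gaussians.

*Symmetric data.* For type (I), let $S_0$ be the covariance obtained from independent standard $X_a,X_b$ with $X_c=-X_a$ and $X_d=-X_b$. For type (II), take independent standard $X_b,X_c,X_d$ and $X_a=-X_c-X_d$.

Let $J$ be the group generated by the sign changes of single variables outside $W$, together with the joint sign change of $X_a,X_c$ in type (I), or the sign change of $X_b$ in type (II). This group preserves $M(G)$ and fixes $S=S_0+\delta I$. A unique estimate for $S$ would therefore be fixed by $J$.

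*The objective is bounded below on fixed points.* In type (I), a fixed $\Sigma\in M(G)$ is block diagonal, with blocks $\{a,c\}$, $\{b,d\}$ and singletons. Both pairs have separators, so $\Sigma$ is diagonal.

In type (II), the blocks are $\{a,c,d\}$ and singletons. The only separations of $G[W]$ are $a\perp c$ and $a\perp d\mid b$. By (1), the separators of these pairs in $G$ meet $W$ in $\varnothing$ and $\{b\}$ respectively. Hence $\Sigma_{ac}=\Sigma_{ad}=0$.

In both types, $\Sigma$ is block diagonal with respect to $\{c,d\}$ and singletons, and the corresponding blocks of $S_0$ are positive definite. So $F_S(\Sigma)\ge F_{S_0}(\Sigma)\ge\gamma$, for a constant $\gamma$ that depends on neither $\Sigma$ nor $\delta>0$.

*Another point does better.* Let $(\epsilon_a,\epsilon_b,\epsilon_c,\epsilon_d)$ have covariance $L+tI$, where $L$ is the Laplacian of the path $a,b,c,d$. Set $X_v=\epsilon_v$ for $v\in W$, except that $X_d=\epsilon_b+\epsilon_d$ in type (II). Call the resulting covariance $\Sigma_t$, and let $t>0$.

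In type (I) we have $a\perp(c,d)$ and $(a,b)\perp d$. These imply every separation of $G[W]$, because a separator cannot contain all the colliders between its pair on the path. In type (II) we have $a\perp c$ and $a\perp d\mid b$. Hence $\Sigma_t\in M(G)$ by (1).

The kernel of $\Sigma_0$ corresponds to the single relation $X_a+X_b+X_c+X_d=0$ in type (I), and $X_a+X_c+X_d=0$ in type (II). This relation also holds under $S_0$. So $S_0\preceq\kappa\Sigma_0\preceq\kappa\Sigma_t$ for some $\kappa>0$, and
$$F_{S_0}(\Sigma_t)\le\log\det\Sigma_t+\kappa n\longrightarrow-\infty\qquad(t\to0).$$
Choose $t$, and then $\delta>0$, so that $F_S(\Sigma_t)<\gamma$. No estimate for this positive definite $S$ is fixed by $J$. An estimate exists, so there are at least two. ∎
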